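# How many spare places does sure screening need? The minimax signal threshold in the sparse additive hazards model

Claude

*Autonomous unpublished manuscript*

**Abstract** A screening rule returns $k$ of $p$ features and should retain all $q$ important ones. We determine the weakest signal for which this is possible in the additive hazards model with bounded covariates and coefficients, conditionally independent censoring and a sparse eigenvalue condition, when $\log p\ge n^{\epsilon}$ and $k^2\log p\le n^{1-\epsilon}$. Put $r=k-q+1$. For a miss probability $\alpha\in[1/n,1/16]$, the minimax threshold for the smallest coefficient $b$ is
$$nb^2\asymp \log p+(q/r)\log(r/\alpha).$$
The second term has no counterpart in linear regression. It persists for uncensored exponential lifetimes and a well-conditioned Lin–Ying matrix, when part of the population has a hazard of order $q/r$. We construct a rule that attains the threshold. The sparsity-restricted pseudo-score estimator of Chen, Liu and Wang attains it when $k=q$. If $q\ge\log p$ and $k^3\log p=o(n)$, however, that estimator needs $nb^2\gtrsim q^{2/3}(\log p)^{1/3}$ at every size up to $k$, whereas order $\log p$ is attainable when $k\ge2q$.

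**Keywords** Additive hazards model · Minimax lower bound · Screening size · Sure screening property

## 1 Introduction

Survival studies in genomics often record far more features than subjects. The analysis usually begins by reducing the features to a list of manageable size $k$. Following Fan and Lv (2008), the list has the sure screening property if it contains all $q$ important features with probability tending to one. It is customary to take $k$ larger than $q$, and one would like to know what the spare places gain.

In linear regression with a well-conditioned design they gain little. Let $b$ be the smallest nonzero absolute coefficient. Best subset selection already succeeds with $k=q$ once $nb^2$ exceeds a multiple of $\log p$, and this order is optimal; see Wainwright (2009), Guo et al. (2020) and Gao and Aragam (2025).

This paper considers the additive hazards model (Lin and Ying 1994)
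$$\lambda(t\mid Z)=\lambda_0(t)+Z^T\beta^*,\tag{1}$$
with important set $M_0=\{j:\beta_j^*\ne0\}$. Building on Xu and Chen (2014), Chen, Liu and Wang (2019), henceforth CLW, proposed screening by the sparsity-restricted pseudo-score estimator (SPES). For $b\gtrsim n^{-\tau_1}$, $q\le k\lesssim n^{\tau_2}$ and $\log p=O(n^m)$, they proved sure screening when
$$2\tau_1+\tau_2<1\qquad\text{and}\qquad 2\tau_1+3\tau_2<1-2m.\tag{2}$$
Lin and Lv (2013) proved selection consistency for concave penalties under an irrepresentability condition. They require $b\gg\varphi\sqrt{\log p/n}$, where $\varphi$ is the maximum absolute row sum of the inverse Lin–Ying matrix on $M_0$. An eigenvalue condition allows $\varphi\asymp\sqrt q$, in which case this requirement is $nb^2\gg q\log p$.

By analogy with linear regression, one might expect better proofs to remove the dependence on $q$. We show that no procedure can remove it when $k=q$, and that spare places remove it at the rate $1/(k-q+1)$, up to a logarithm that we also determine. The results hold under Assumptions 1–4 below. When $\log p\asymp n^m$, these cover all dimensions allowed in the screening theorems of CLW. In this range and for $k=q$, the first inequality in (2), which is redundant there, is necessary for every method. The second can be replaced by $2\tau_1+m<1$.

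The closest lower bound in spirit is that of Chen, Li, Tian and Zhu (2026) for linear regression. They also exploit an inverse Gram matrix with large row sums, but their noise is chosen by an adversary who sees the design. Our observations are independent draws from a correctly specified model.

Section 2 states the results and describes an optimal rule. Section 3 constructs the difficult examples, and Sect. 4 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The limit for all screening rules

Let $T$ and $T_c$ be the survival and censoring times, independent given $Z$. We observe $n$ independent copies of $X=T\wedge T_c$, $\delta=I(T\le T_c)$ and $Z$. Put $N(t)=\delta I(X\le t)$ and $Y(t)=I(X\ge t)$, and scale the follow-up period to $[0,1]$. Let $\bar Z(t)$ be the average covariate among subjects at risk. The pseudo-score and the Lin–Ying matrix are
$$U_n(\beta)=\frac1n\sum_i\int_0^1\{Z_i-\bar Z(t)\}\{dN_i(t)-Y_i(t)Z_i^T\beta\,dt\},$$
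$$V_n=\frac1n\sum_i\int_0^1Y_i(t)\{Z_i-\bar Z(t)\}^{\otimes2}dt .$$
The population matrix $V=\int_0^1\mathrm{pr}\{Y(t)=1\}\,\mathrm{cov}\{Z\mid Y(t)=1\}\,dt$ satisfies
$$\theta^TV\theta=\int_0^1\min_{a\in\mathbb R}E\{Y(t)(\theta^TZ-a)^2\}\,dt.\tag{3}$$

Fix $\epsilon\in(0,1/2)$ and a number $K$ exceeding a sufficiently large absolute constant. Positive constants $c,C$ depend only on $K$ and $\epsilon$ and may change between occurrences. All statements are for sufficiently large $n$. We write $V_M$ for a principal submatrix and $\rho_{\min}$ for the smallest eigenvalue.

**Assumption 1** $\|Z\|_\infty\le K$, $\|\beta^*\|_\infty\le K$, $\int_0^1\lambda_0(t)dt\le K$ and $\mathrm{pr}\{Y(1)=1\}\ge1/K$.

**Assumption 2** $|M_0|=q$ and $\min_{j\in M_0}|\beta_j^*|\ge b$.

**Assumption 3** $\rho_{\min}(V_M)\ge1/K$ whenever $M\supset M_0$ and $|M|\le2k$.

**Assumption 4** $1\le q\le k$, $\log p\ge n^\epsilon$ and $k^2\log p\le n^{1-\epsilon}$.

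Assumptions 1–3 are uniform, population versions of Assumptions 1, 4 and 5 of CLW. Let $\mathcal P(b)$ be the class of laws of model (1) that satisfy them. A *rule of size $k$* is any data-dependent set $\hat M$, possibly randomized, with $|\hat M|\le k$. Define
$$r=k-q+1,\qquad \nu=\sqrt{\frac{\log p}{n}},\qquad \Psi=\log p+\frac qr\log\frac r\alpha .$$

**Theorem 1** *Let Assumption 4 hold and $1/n\le\alpha\le1/16$. If $nb^2\le c\Psi$, then every rule of size $k$ has*
$$\mathrm{pr}(M_0\not\subset\hat M)>\alpha$$
*for some law in $\mathcal P(b)$. The law can be chosen with all eigenvalues of $V$ between two positive absolute constants, and with either one of the following properties:*

*(a) $\lambda_0\equiv1$ and there is no censoring;*

*(b) $\|\beta^*\|_2=o(1)$.*

These laws also satisfy the remaining Assumptions 2, 3 and 6 of CLW, with the conditions on $V_n$ holding with probability tending to one. This is checked after Lemma 2.

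### 2.2 A rule that attains the limit

When the pseudo-score equation is solved on $O(q)$ features, the variances of the estimates sum to $O(q/n)$. A single coordinate can carry a fixed fraction of this sum. Only $O(r)$ coordinates, however, can have variance above $q/(rn)$. An optimal rule should therefore give its spare places to the features whose estimates are least precise. It must also find such features among all $p$, since an important one may look inactive.

Let $R=\lceil1/\epsilon\rceil$. Form folds $-1,0,1,\dots,R+1$, each of $2\lfloor n/(2R+6)\rfloor$ subjects, and pair the subjects within each fold. For a pair, with the second member marked by a prime, put
$$D=Z-Z',\qquad S=X\wedge X'\wedge1,\qquad y=N(S)-N'(S).$$
Let $\mathbb E_t$ denote the average over the pairs of fold $t$. The constants $H_1,H_2,H_3$ below depend only on $K$ and $\epsilon$.

**Step 1** Compute the SPES estimate $\tilde\beta$, defined in (4) below, on fold $-1$. Put
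$$\hat\Sigma=\mathbb E_0(SDD^T),\qquad \hat\Gamma=\mathbb E_0(DD^T),\qquad z^{(t)}=\hat\Sigma\tilde\beta+\mathbb E_t\{D(y-SD^T\tilde\beta)\}.$$
Start with $J=\emptyset$, and perform Steps 2 and 3 for $t=1,\dots,R$.

**Step 2** For $j\notin J$ let $a_j=e_j-\hat\Sigma_J^{-1}\hat\Sigma_{Jj}$, where $e_j$ is the $j$th unit vector and vectors on $J$ are padded with zeros. While some $j$ has $a_j^T\hat\Gamma a_j>H_1$, add the first such $j$ to $J$ and recompute the $a_j$.

**Step 3** Maximize $2\beta^Tz^{(t)}-\beta^T\hat\Sigma\beta-H_2\nu^2\|\beta_{J^c}\|_0$ subject to $\|\beta_{J^c}\|_0\le k_t$, where $k_1=k$ and $k_t=k/2$ for $t\ge2$. Add the support of a maximizer to $J$.

**Step 4** Put $\check\beta=\hat\Sigma_J^{-1}z_J^{(R+1)}$ and $\sigma_j^2=(\hat\Sigma_J^{-1}\hat\Gamma_J\hat\Sigma_J^{-1})_{jj}$. Let $i_j$ be the rank of $\sigma_j$ in decreasing order, with ties broken by index, and put
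$$h_j=H_3\big\{\sigma_j\sqrt{\log(i_j/\alpha)/n}+\nu\big\}.$$
Return the $\min(k,|J|)$ members of $J$ with the largest values of $|\check\beta_j|+h_j$.

If an inverse or a maximizer does not exist, return the empty set. The rule uses neither $q$ nor $b$.

**Theorem 2** *Let Assumption 4 hold and $1/n\le\alpha\le1/16$. If $nb^2\ge C\Psi$, then the above rule has $\mathrm{pr}(M_0\not\subset\hat M)\le\alpha$ for every law in $\mathcal P(b)$.*

Several ingredients are borrowed. Pairwise differencing goes back at least to Honoré and Powell (1994), and sample splitting for selection was studied by Wasserman and Roeder (2009). Recovering a support in rounds from fresh data is familiar in sparse recovery; see Chen et al. (2026, Sect. 5). The main addition is Step 2, which recruits features for their residual variance regardless of their apparent effect. We bound the number it recruits using the trace that appears in the criterion of Takeuchi (1976).

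To express the theorems in the exponents of CLW, let $\log p\asymp n^m$, $q\asymp k\asymp n^{\tau_2}$, $r\asymp n^{\varrho}$ and $b\asymp n^{-\tau_1}$, where $m>0$ and $2\tau_2+m<1$. Uniform sure screening is possible if
$$2\tau_1+\max(m,\ \tau_2-\varrho)<1,$$
and impossible if the left side exceeds one.

### 2.3 The sparsity-restricted pseudo-score estimator

SPES of size $k$ returns the support of
$$\hat\beta\in\arg\max\{L_n(\beta):\|\beta\|_0\le k,\ \|\beta\|_\infty\le K\},\qquad L_n(\beta)=\beta^TU_n(0)-\tfrac12\beta^TV_n\beta.\tag{4}$$

**Theorem 3** *Let Assumption 4 hold and $1/n\le\alpha\le1/16$. If $nb^2\ge C\{q\log(1/\alpha)+r\log p\}$, then SPES has miss probability at most $\alpha$ on $\mathcal P(b)$. In particular, it attains the minimax order when $k=q$.*

A longer list does not bring SPES down to the minimax threshold, even if its size is chosen from the data.

**Theorem 4** *Let Assumption 4 hold, with $q\ge\log p$ and $k^3\log p=o(n)$. Suppose that*
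$$nb^2=o\{q^{2/3}(\log p)^{1/3}\}.$$
*Then there are laws in $\mathcal P(b)$ under which, with probability tending to one, SPES misses an important feature at every size $k'\le k$.*

For $k\ge2q$ we have $\Psi\asymp\log p$. Under the conditions of Theorem 4, SPES then loses at least a factor of order $(q/\log p)^{2/3}$ in $nb^2$.

## 3 Least favourable examples

A *sign* is a uniform random element of $\{-1,1\}$. For a vector $\xi$ of $s$ independent signs with average $\bar\xi$, put
$$A_s(u)=\xi-\bar\xi\mathbf 1+u\mathbf 1/\sqrt s .$$
Each occurrence uses a fresh $\xi$. The entries sum to $\sqrt s\,u$ and are bounded by 3 when $|u|\le1$. If $u$ is an independent sign, the covariance matrix is the identity.

**Example 1** Let $q\ge6r$ and $d=4r$. Divide $q-r$ features into blocks $G_0,\dots,G_d$ of sizes $s_l\in\{s,s+1\}$, where $s=\lfloor(q-r)/(d+1)\rfloor$. Then $s\ge\max\{1,q/(12r)\}$. Choose $d$ further features $w_1,\dots,w_d$, called candidates. A subject is *late* or *early* with probability $1/2$ each. With independent signs $u_l,v_l$, the covariates are as follows.

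| | $Z_{G_0}$ | $Z_{G_l}$, $l\ge1$ | $Z_{w_l}$ | other features |
|---|---|---|---|---|
| late | $A_{s_0}(0)$ | $A_{s_l}(u_l)$ | $u_l$ | independent signs |
| early | $\mathbf 1$ | $v_l\mathbf 1$ | $0$ | $0$ |

Let $b^2=s\log(r/\alpha)/(64n)$. For each $r$-element set $\Omega\subset\{1,\dots,d\}$, put
$$\beta^\Omega=\gamma\mathbf 1_{G_0}+2b\sum_{l=1}^d\mathbf 1_{G_l}+b\sum_{l\in\Omega}x_l,\qquad x_l=e_{w_l}-\mathbf 1_{G_l}/\sqrt{s_l}.$$
There are two versions.

(a) Take $\gamma=1$, $\lambda_0\equiv1$ and no censoring.

(b) Take $\gamma=2bq/s_0$ and $\lambda_0(t)=1+sI(t\le1/s)$. Censor early subjects at time $1/s$ and late subjects at time 1.

Since $x_l^TZ=0$ for late subjects, only early subjects carry information about $\Omega$. For them $(x_l^TZ)^2\asymp s$, and they remain at risk for a time of order $1/s$. Thus $x_l^TVx_l\asymp1$. Fisher information also divides by the hazard, which is of order $s$ for these subjects, so the information in direction $x_l$ is only of order $1/s$.

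**Example 2** The first $q-1$ features equal $A_{q-1}(u)$ for a sign $u$, and the others are independent signs. Take $\lambda_0\equiv1$, no censoring, $b=\nu/2$ and $\beta^*=b(\mathbf 1_{\{1,\dots,q-1\}}+e_j)$ for some $j\ge q$.

**Example 3** Under the conditions of Theorem 4, choose $\omega\to\infty$ with $\omega\le\log n$ and $nb^2\omega^4\le q^{2/3}(\log p)^{1/3}$. Let $d\sim\omega(q/\log p)^{1/3}$ be an even integer, and put $s=q-d$ and $\sigma=\sqrt{q/(dn)}$. Take blocks $G$ and $W$ of sizes $s$ and $d$.

The two types of subject are again equally likely. A late subject has $Z_G=A_s(u)$ and $Z_W=A_d(u)$ with the same sign $u$, and independent signs elsewhere. An early subject has $Z_G=v\mathbf 1$ for a sign $v$, and zeros elsewhere. The baseline and censoring are those of Example 1(b). Put $\beta^*_G=b\mathbf 1$, and let $\beta_W^*$ list the numbers
$$\pm(b+2i\omega\sigma/d),\qquad i=1,\dots,d/2.$$
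All other coefficients vanish.

## 4 Discussion

Under Assumptions 1–4, exact selection can require a polynomially stronger signal than screening with a list twice as long. The reason is that a lower bound on the Lin–Ying matrix does not give a comparable lower bound on the Fisher information.

The results have three limitations. First, Example 1 uses hazards of order $q/r$, produced either by a frail subgroup or by an early peak of the baseline. The assumptions of CLW allow this, but we do not claim the second term of $\Psi$ for uniformly bounded hazards. Second, Steps 1 and 3 are combinatorial, as is (4), and we make no claim about polynomial time or about the hard-thresholding iterates of CLW. Third, we have not determined the minimax threshold outside Assumption 4, or the exact threshold of SPES for general $k>q$.

## Appendix: Proofs of the theorems

Write $U=U_n(\beta^*)$ and $M_i(t)=N_i(t)-\int_0^tY_i(u)\lambda(u\mid Z_i)du$. Let $\|\cdot\|_{\max}$ be the largest absolute entry. Call a set $M$ *admissible* if $|M\cup M_0|\le2k$. Assumption 4 gives $k\nu\le n^{-\epsilon/2}$, $\log n=o(\log p)$ and $1/p=o(n^{-2})$.

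**Lemma 1** *Under Assumptions 1–4 there is an event $\mathcal G$, of probability at least $1-e^{-cn}$, such that*
$$\mathrm{pr}(|U_j|\ge x,\ \mathcal G)\le2e^{-cnx^2}\quad\text{for all }j\text{ and }x>0.\tag{5}$$
*With probability $1-O(1/p)$, the following hold together:*

*(i) $\|U\|_\infty\le C\nu$ and $\|V_n-V\|_{\max}\le C\nu$.*

*(ii) $\theta^TV_n\theta\ge\theta^TV\theta/2\ge\|\theta\|_2^2/(2K)$ for every $\theta$ with admissible support.*

*(iii) For every SPES solution of any size in $[q,k]$, the error $\theta=\hat\beta-\beta^*$ satisfies $\|\theta\|_2^2+\theta^TV\theta\le Ck\nu^2$ and $\|\theta\|_1\le Ck\nu$.*

*Proof* Given $Z_i$, the variable $B_i=\int_0^1Y_i(t)\lambda(t\mid Z_i)dt$ is stochastically at most a unit exponential. Hence $\mathcal G=\{\sum_iB_i\le2n\}$ has the stated probability.

The variable $nU_j=\sum_i\int(Z_{ij}-\bar Z_j)dM_i$ is the final value of a martingale with jumps at most $2K$. On $\mathcal G$ its predictable variation is at most $8K^2n$, and $|U_j|\le6K$. For a martingale with jumps at most $a$, the probability of reaching absolute value $x$ with predictable variation at most $v$ is at most $2\exp\{-x^2/(2v+2ax)\}$ (van de Geer 1995, Lemma 2.1). This gives (5), and a union bound controls $\|U\|_\infty$.

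Adding a point $z$ to a risk set of size $m$ with mean $\bar z$ increases its scatter matrix by $\frac m{m+1}(z-\bar z)^{\otimes2}$. So replacing one subject changes each entry of $V_n$ by at most $8K^2/n$. Given a risk set of size $m\ge1$, the expected scatter is $(m-1)\mathrm{cov}\{Z\mid Y(t)=1\}$. Hence $\|EV_n-V\|_{\max}\le K^2/n$, and the bounded differences inequality completes (i).

Part (ii) follows from $|\theta^T(V_n-V)\theta|\le Ck\nu\|\theta\|_2^2$. Finally, $L_n(\hat\beta)\ge L_n(\beta^*)$ means that
$$\tfrac12\theta^TV_n\theta\le\theta^TU.\tag{6}$$
The right side is at most $C\sqrt k\,\nu\|\theta\|_2$, so (iii) follows from (ii). □

**Lemma 2** *Under the conditions on $n,p,q,k,\alpha$ in Theorem 1, the laws of Examples 1 and 2 belong to $\mathcal P(b)$ for their respective values of $b$. Their hazards are at least $1/2$, and all eigenvalues of $V$ lie between positive absolute constants. Example 1(a) has property (a), Example 1(b) has property (b), and Example 2 has both.*

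*Proof* In Example 2, $\mathrm{cov}(Z)=I$, and both $|Z^T\beta^*|$ and $\|\beta^*\|_2$ are at most $b(\sqrt q+1)=o(1)$. The claims follow from (3).

In Example 1, $\beta^\Omega$ has exactly $q$ nonzero entries, all in $[b,1]$. Put $\psi=bq/\sqrt s$, so that $\psi\le q\sqrt{\log n/n}\to0$. A late subject has
$$|Z^T\beta^\Omega|=2b\Big|\sum_{l\ge1}\sqrt{s_l}\,u_l\Big|\le2\psi .$$
An early subject has $|Z^T\beta^\Omega-\gamma s_0|\le2bq=2\psi\sqrt s$. In version (b) this gives $0\le Z^T\beta^\Omega\le4\psi\sqrt s$, and moreover $\|\beta^\Omega\|_2\le4\psi$.

Thus all hazards are at least $1/2$, and an early subject at risk has hazard in $[s/2,4s]$. Conditionally on type and covariates, it follows that:

- a late subject is at risk throughout $[0,1]$ with probability at least $e^{-3}$;
- an early subject is at risk throughout $[0,1/s]$ with probability at least $e^{-4}$;
- an early subject has expected time at risk at most $2/s$.

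In particular Assumption 1 holds. For $\theta\in\mathbb R^p$ put $m_l=\mathbf 1_{G_l}^T\theta/\sqrt{s_l}$. Let $\theta^\perp$ be the part of $\theta$ orthogonal to all $\mathbf 1_{G_l}$ and $e_{w_l}$. Among late subjects, $\theta^TZ$ has mean zero and variance
$$Q=\|\theta^\perp\|_2^2+\sum_{l\ge1}(m_l+\theta_{w_l})^2 .$$
Among early subjects it has mean $\sqrt{s_0}\,m_0$ and variance $\sum_{l\ge1}s_lm_l^2$. Its overall variance is therefore at least $(s/4)\sum_{l\ge0}m_l^2$.

Using only late subjects in (3) gives $\theta^TV\theta\ge e^{-3}Q/2$. Using all subjects on $[0,1/s]$ gives $\theta^TV\theta\ge e^{-4}\sum_{l\ge0}m_l^2/4$. Since $Q+\sum_{l\ge0}m_l^2\ge\|\theta\|_2^2/3$, the eigenvalues are bounded below. Taking $a=0$ in (3) gives
$$\theta^TV\theta\le Q/2+s^{-1}\sum_{l\ge0}s_lm_l^2\le3\|\theta\|_2^2.\qquad\square$$

For these laws, Assumptions 5 and 6 of CLW hold with probability tending to one, by Lemma 1(i) and $k\nu\to0$. Their Assumption 2 follows from boundedness. For their Assumption 3, the martingale integral $\varepsilon_{ij}$ defined there is at most $2K(1+B_i)$ in absolute value, and its variance is at least $V_{jj}/2\ge c$. This gives the Cramér condition.

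**Proof of Theorem 1** We use two standard facts about the Kullback–Leibler divergence. For any event $F$,
$$\mathrm{KL}(Q_0,Q_1)\ge Q_0(F)\log\{1/Q_1(F)\}-\log2.\tag{7}$$
For one subject under two hazards $\lambda,\lambda'$, with the same law of covariates and censoring,
$$\mathrm{KL}=E\int_0^\infty Y\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)dt\le E\int_0^\infty Y\frac{(\lambda-\lambda')^2}{\lambda'}dt.\tag{8}$$

Let $q\ge6r$, and suppose a rule has miss probability at most $\alpha$ for every $\Omega$ in one version of Example 1. Draw $\Omega$ uniformly, then $i\in\Omega$ and $j\in\{1,\dots,d\}\setminus\Omega$ uniformly. Put $\Omega'=(\Omega\setminus\{i\})\cup\{j\}$. Under $Q_0$ generate the data from $\beta^\Omega$, and under $Q_1$ from $\beta^{\Omega'}$.

The two hazards agree for late subjects. For early subjects their squared difference is at most $8sb^2$. By (8),
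$$\mathrm{KL}(Q_0,Q_1)\le n\cdot\frac12\cdot\frac2s\cdot\frac{8sb^2}{s/2}=\frac14\log\frac r\alpha.\tag{9}$$

Let $F$ be the event that $\hat M$ contains the support of $\beta^\Omega$ but not $w_j$. A list containing that support has room for at most $r-1$ of the $3r$ other candidates. Under $Q_0$, the index $j$ is uniform over these candidates given $\Omega$ and $\hat M$. Hence $Q_0(F)\ge\frac23(1-\alpha)\ge\frac58$.

Under $Q_1$, the event $F$ implies that $w_j$ is the only important feature missed. Given $\Omega'$ and $\hat M$, the index $j$ is uniform on $\Omega'$. Hence $Q_1(F)\le\alpha/r$. As $\log(r/\alpha)\ge4\log2$, inequality (7) gives $\mathrm{KL}(Q_0,Q_1)\ge\frac38\log(r/\alpha)$, contradicting (9).

Next suppose a rule has miss probability at most $\alpha$ throughout Example 2. Draw $j\ge q$ uniformly. Under $Q_0$ use the corresponding law, and under $Q_1$ delete $be_j$ from its coefficient vector. By (8), $\mathrm{KL}(Q_0,Q_1)\le2nb^2=\frac12\log p$. For $F=\{j\in\hat M\}$ we have $Q_0(F)\ge15/16$ and $Q_1(F)\le k/(p-q+1)$. This contradicts (7), because $\log k=o(\log p)$.

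So every rule fails at $nb^2=\frac14\log p$. When $q\ge6r$, it also fails at a value $nb^2\ge(q/r)\log(r/\alpha)/768$. When $q<6r$, we have $\Psi\le2\log p$. Since $\mathcal P(b)$ grows as $b$ decreases, the theorem follows. □

The next lemma controls the noise in Steps 3 and 4. Put $\kappa=K^{-2}$ and $\zeta^{(t)}=z^{(t)}-\hat\Sigma\beta^*$.

**Lemma 3** *Under Assumptions 1–4, there is an event determined by folds $-1$ and $0$, of probability $1-O(1/p)$, on which the following hold.*

*(i) $\rho_{\min}(\hat\Sigma_M)\ge\kappa$ for every admissible $M$.*

*(ii) For $t\ge1$, condition on the earlier folds. There is an event $\mathcal G_t$ of conditional probability $1-O(1/p)$ such that*
$$\mathrm{pr}\Big\{|a^T\zeta^{(t)}|>C\sqrt{(1+a^T\hat\Gamma a)x/n}+Ck\nu^2,\ \mathcal G_t\Big\}\le2e^{-x}$$
*for every fixed $a$ with $\|a\|_0\le2k$ and $\|a\|_2\le2K^2$, and every $0<x\le2\log p$.*

*Proof* Let $\Sigma=E(SDD^T)$ and $\Gamma=E(DD^T)$. Since $S=\int_0^1YY'dt$,
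$$\Sigma=2\int_0^1\mathrm{pr}\{Y(t)=1\}^2\,\mathrm{cov}\{Z\mid Y(t)=1\}\,dt .$$
Thus $(2/K)V\preceq\Sigma\preceq2V$. By Hoeffding's inequality, $\|\hat\Sigma-\Sigma\|_{\max}$ and $\|\hat\Gamma-\Gamma\|_{\max}$ are at most $C\nu$ with probability $1-O(1/p)$. As $k\nu\to0$, this proves (i). It also gives $a^T\Gamma a\le1+a^T\hat\Gamma a$ for the vectors in (ii).

Put $\Delta=\tilde\beta-\beta^*$ and $\varepsilon=y-SD^T\beta^*$. Then
$$\zeta^{(t)}=\mathbb E_t(D\varepsilon)+(\mathbb E_0-\mathbb E_t)(SDD^T\Delta).$$
Apply Lemma 1(iii) to fold $-1$ and condition on that fold. Each $SD_jD^T\Delta$ is bounded by $Ck\nu$ and has second moment at most $C\Delta^T\Sigma\Delta\le Ck\nu^2$. Bernstein's inequality gives, for each $t\ge0$,
$$\|\mathbb E_t(SDD^T\Delta)-\Sigma\Delta\|_\infty\le C(\sqrt k\,\nu^2+k\nu^3)\le C\sqrt k\,\nu^2$$
with probability $1-O(1/p)$. Call this event $\mathcal G_t$, and include $\mathcal G_0$ in the event of the lemma. Since $\|a\|_1\le C\sqrt k$, the second part of $\zeta^{(t)}$ contributes at most $Ck\nu^2$ to $|a^T\zeta^{(t)}|$.

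The baseline cancels within a pair, so $\varepsilon=\int_0^1YY'(dM-dM')$. Hence $E(\varepsilon\mid Z,Z')=0$ and $|\varepsilon|\le1+B+B'$, with $B,B'$ as in Lemma 1. For $l\ge2$ it follows that
$$E|a^TD\varepsilon|^l\le l!\,C^l(a^T\Gamma a)\,k^{(l-2)/2}.$$
By Bernstein's inequality, $|\mathbb E_t(a^TD\varepsilon)|\le C\{\sqrt{a^T\Gamma a\,x/n}+\sqrt k\,x/n\}$ with probability at least $1-2e^{-x}$. Since $kx/n\le1$, part (ii) follows. □

**Proof of Theorem 2** Work on the event of Lemma 3. Put $H_1=128K^6$ and $\eta=n^{-\epsilon/4}$. We prove by induction along the algorithm that, outside an event of probability $O(n^{-2})$:

- (A) all executions of Step 2 together add at most $q/4$ features;
- (B) Step 3 in round $t$ adds $f$ unimportant features and leaves $g$ important features outside $J$, where $f+g\le\eta^{2t}q$.

While these hold, $|J\setminus M_0|\le q/2$. Therefore $|J\cup\{j\}\cup M_0|\le q+\lfloor q/2\rfloor+1\le2q$ for every $j$, and $J\cup\{j\}$ is admissible.

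*Step 2.* Let $\Phi(J)=\mathrm{tr}(\hat\Sigma_J^{-1}\hat\Gamma_J)$, with $\Phi(\emptyset)=0$. The diagonal entries of $\hat\Sigma$ and $\hat\Gamma$ are at most $4K^2$. So $\Phi(J)\le4K^4|J|$ for admissible $J$, and
$$\kappa\|a_j\|_2^2\le a_j^T\hat\Sigma a_j\le\hat\Sigma_{jj}\le4K^2.\tag{10}$$
The block inversion formula gives
$$\Phi(J\cup\{j\})-\Phi(J)=\frac{a_j^T\hat\Gamma a_j}{a_j^T\hat\Sigma a_j}.$$
Thus $\Phi$ never decreases during the algorithm, and each addition in Step 2 raises it by more than $32K^4$. Immediately after such an addition, $J$ is admissible and $|J|\le2q$, so $\Phi(J)\le8K^4q$. The number of these additions, including the current one, is therefore at most $q/4$. This preserves (A). In the first round Step 2 adds nothing, because $\hat\Gamma_{jj}\le H_1$.

*Step 3.* Let $A=M_0\setminus J$. Every feasible support is admissible. In round 1 this holds because $J=\emptyset$ and $k+q\le2k$, and in later rounds because $3q/2+k/2\le2k$. Also $|A|\le\eta^{2(t-1)}q\le k_t$.

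The vectors $a_j$ depend only on earlier folds. They satisfy $a_j^T\hat\Gamma a_j\le H_1$ by Step 2, and $\|a_j\|_2\le2K^2$ by (10). Put $\tilde\zeta_j=a_j^T\zeta^{(t)}$. Apply Lemma 3(ii) with $x=2\log p$ for all $j\notin J$, and with $x=3\log n$ for $j\in A$. With conditional probability $1-O(n^{-2})$,
$$\max_{j\notin J}|\tilde\zeta_j|\le C_1\nu,\qquad \max_{j\in A}|\tilde\zeta_j|\le C\sqrt{\log n/n}+Ck\nu^2\le\eta\nu .$$
Set $H_2=2(C_1^2+1)/\kappa$.

Let $\tilde\Sigma=(a_j^T\hat\Sigma a_l)_{j,l\notin J}$ and $\theta=(\beta-\beta^*)_{J^c}$. After maximizing over $\beta_J$, the criterion equals a constant plus
$$2\theta^T\tilde\zeta-\theta^T\tilde\Sigma\theta-H_2\nu^2\|\beta_{J^c}\|_0 .$$
The vector $\sum_j\theta_ja_j$ has admissible support and agrees with $\theta$ outside $J$. Hence $\theta^T\tilde\Sigma\theta\ge\kappa\|\theta\|_2^2$. Comparing the maximizer with the feasible point $\theta=0$ gives
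$$\kappa\|\theta\|_2^2+H_2\nu^2(f-g)\le2\theta^T\tilde\zeta\le\frac\kappa2\|\theta\|_2^2+\frac{2\nu^2}\kappa\big(\eta^2|A|+C_1^2f\big).$$
Since $\|\theta\|_2^2\ge gb^2$,
$$\Big(\frac{\kappa b^2}2-H_2\nu^2\Big)g+\frac{2\nu^2}\kappa f\le\frac{2\nu^2}\kappa\eta^2|A|.$$
For $b^2\ge C\nu^2$ the coefficient of $g$ is at least $2\nu^2/\kappa$. So $f+g\le\eta^2|A|$, which is (B).

*Step 4.* As $\eta^{2R}q\le n^{-1/2}q<1$, the final set satisfies $J\supset M_0$ and $|J|\le3q/2$. Hence $\check\beta_j-\beta_j^*=a^T\zeta^{(R+1)}$ for $a=\hat\Sigma_J^{-1}e_j$. This vector has $\|a\|_2\le K^2$ and $a^T\hat\Gamma a=\sigma_j^2$. Apply Lemma 3(ii) with $x=2\log(i_j/\alpha)$, which is at most $\log p$. For a suitable $H_3$,
$$|\check\beta_j-\beta_j^*|\le h_j\quad\text{for all }j\in J,$$
except with probability $2\alpha^2\sum_ii^{-2}+O(1/p)\le\alpha/4+O(1/p)$.

Next, $\sum_j\sigma_j^2\le\kappa^{-2}\mathrm{tr}\,\hat\Gamma_J\le Cq$, so $\sigma_j^2\le Cq/i_j$. The function $i\mapsto i^{-1}\log(i/\alpha)$ decreases on $i\ge1$. Therefore $h_j^2\le C_2\Psi/n$ whenever $i_j\ge r$. Take $nb^2>4C_2\Psi$.

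Every important feature then has score $|\check\beta_j|+h_j\ge b$. An unimportant feature has score at most $2h_j$, which is below $b$ unless $i_j\le r-1$. So at most $q+r-1=k$ features have score at least $b$, and all of them are returned. The total failure probability is at most $\alpha/4+O(n^{-2})\le\alpha$. □

**Proof of Theorem 3** By (5), $E\{\exp(cnU_j^2)I(\mathcal G)\}\le2$ for a small enough $c$. By Jensen's inequality the same bound holds with $\|U_{M_0}\|_2^2/q$ in place of $U_j^2$. Thus, with probability at least $1-\alpha$, parts (i) and (ii) of Lemma 1 hold and $n\|U_{M_0}\|_2^2\le Cq\log(1/\alpha)$.

Suppose SPES then misses $g\ge1$ important features. It selects at most $g+r-1\le gr$ unimportant ones. By (6), Lemma 1(ii) and the Cauchy–Schwarz inequality,
$$gb^2\le\|\hat\beta-\beta^*\|_2^2\le C\big(\|U_{M_0}\|_2^2+gr\nu^2\big)\le Cg\,\frac{q\log(1/\alpha)+r\log p}n .$$
This contradicts the hypothesis when its constant is large enough. □

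**Proof of Theorem 4** We use Example 3. Its parameters satisfy
$$s\sim q,\qquad b=o(\sigma),\qquad \omega\sigma/d=o(\nu),\qquad \omega^2d=o(q).$$

*The matrix $V$.* Put $\psi=2q/\sqrt n$. A late subject has $|Z^T\beta^*|\le b\sqrt s+3d(b+\omega\sigma)\le\psi$. An early subject has $|Z^T\beta^*|=bs\le q^{3/2}/\sqrt n=o(1)$ and is followed for time at most $1/s$. So all hazards are positive. Moreover, the conditional probabilities of being at risk are within a factor $e^{\pm\psi}$ of their values under $\beta^*=0$.

Let $V^0$ be the matrix $V$ under $\beta^*=0$. With $g=\mathbf 1_G/\sqrt s$ and $w=\mathbf 1_W/\sqrt d$,
$$V^0=\pi_1(I+gw^T+wg^T)+\pi_2gg^T,\qquad \pi_1,\pi_2\in[e^{-2}/2,\ 1/2].$$
Its eigenvalues lie between positive absolute constants, and (3) gives $e^{-\psi}V^0\preceq V\preceq e^\psi V^0$. Hence the law belongs to $\mathcal P(b)$, and $V-V^0$ has operator norm at most $C\psi$.

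Sizes below $q$ fail trivially. Let $\hat\beta$ be a solution of any size in $[q,k]$, with support $\hat M$, and put $\theta=\hat\beta-\beta^*$. All bounds below hold with probability tending to one, uniformly over these solutions. For $\|x\|_2\le2$ and $\|x\|_0\le k$, Lemma 1 gives
$$|x^T(V_n-V^0)\theta|\le Ck^{3/2}\nu^2+C\psi\sqrt k\,\nu=o(\nu).$$
Therefore
$$x^TU_n(\hat\beta)=x^TU-x^TV^0\theta+o(\nu).\tag{11}$$

*One important coefficient is estimated near zero.* Suppose $M_0\subset\hat M$. The box constraint in (4) is inactive, because $\|\hat\beta\|_\infty=o(1)$. So $U_n(\hat\beta)$ vanishes on $M_0$. Taking $x=g-w$ in (11) gives
$$\pi_2\,g^T\theta=(g-w)^TU+o(\nu).$$
For $j\in W$, taking $x=e_j$ gives $\pi_1(\theta_j+g^T\theta/\sqrt d)=U_j+o(\nu)$. By (5), $\max_{j\in W}|U_j|\le C\sqrt{\log n/n}=o(\nu)$. Consequently, uniformly in $j\in W$,
$$\hat\beta_j=\beta_j^*-\Xi+o(\nu),\qquad \Xi=\frac{(g-w)^TU}{\pi_2\sqrt d}.$$

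The variable $(g-w)^TZ/\sqrt s$ equals $v$ for early subjects and zero for late ones. Its average over the risk set tends to zero in probability, uniformly in time. So $\sqrt{n/s}\,(g-w)^TU$ is the final value of a martingale with jumps at most $2/\sqrt n$, whose predictable variation tends in probability to
$$\lim\mathrm{pr}(\text{early},\ \delta=1)=(1-e^{-1})/2.$$
By the martingale central limit theorem it has a nondegenerate normal limit. Hence $b\le|\Xi|\le\omega\sigma$ with probability tending to one. The entries of $\beta_W^*$ cover this range with spacing $2\omega\sigma/d=o(\nu)$. Thus $|\hat\beta_j|=o(\nu)$ for some $j\in W$.

*An unimportant feature can replace it.* For $l\notin M_0$ write $U_l=n^{-1}\sum_iZ_{il}\hat\varepsilon_i$, where
$$\hat\varepsilon_i=\int_0^1\Big(dM_i-Y_i\frac{\sum_mdM_m}{\sum_mY_m}\Big).$$
These residuals do not involve the unimportant features. If subject $i$ survives and is followed to time 1, then $\hat\varepsilon_i=-\hat\Lambda(1)+o(1)$, where $\hat\Lambda$ is the Nelson–Aalen estimator. Also $\hat\Lambda(1)$ is at least the observed fraction of failures. So at least $cn$ late subjects have $|\hat\varepsilon_i|\ge c$.

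Condition on the types and residuals. The $U_l$, $l\notin M_0$, are then independent weighted sums of signs. Shrinking the absolute weights in such a sum at most doubles its two-sided tail probabilities (Ledoux and Talagrand 1991, Theorem 4.4). We may therefore compare with an equally weighted sum of $\lceil cn\rceil$ signs. Since $\log p=o(n)$, the binomial tail lower bound gives conditional probability at least $p^{-1/2}$ that $|U_l|>c'\nu$, for a small constant $c'$.

Thus more than $k$ unimportant features have $|U_l|>c'\nu$, and one of them lies outside $\hat M$. For this $l$ we have $(V^0\theta)_l=\pi_1\theta_l=0$. So (11) gives $c'\nu/2\le|U_{n,l}(\hat\beta)|\le C\nu$.

Set the $j$th coefficient to zero and the $l$th to $t$. The support size does not increase, and $L_n$ increases by at least
$$t\,U_{n,l}(\hat\beta)-C(t^2+\hat\beta_j^2).$$
For $t=U_{n,l}(\hat\beta)/(2C)$ the new vector is feasible, and the increase is at least $c\nu^2-o(\nu^2)>0$. This contradicts the optimality of $\hat\beta$. Hence $M_0\not\subset\hat M$. □
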